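# Mirrored Thompson Sampling Is Asymptotically Optimal for Bayesian Optimization with Preferential Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling (TS) with preferential feedback compares the maximizers of two independent posterior draws. We ask how the two draws should be coupled, and show that they should be mirror images about the posterior mean. For a TS algorithm whose draws have correlation $\rho$ and scale $v$, we determine the limit law of the regret. Its mean is asymptotic to $m(v+1/v)\sqrt T/(4\sqrt{1-\rho})$, where $m$ is the number of unconstrained coordinates of the maximizer. This holds on an open dense set of utilities, for the squared exponential kernel and all Matérn kernels with $\nu>2$. Mirrored draws without variance inflation give $m\sqrt{T/8}$. On a generic utility, no anytime algorithm does better, even with menus of more than two alternatives. Independent draws lose a factor of at least $\sqrt2$ at every fixed scale. We also show that mirroring preserves the finite-time guarantee of independent draws.

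## 1 INTRODUCTION

In Bayesian Optimization from Human Feedback (BOHF), an agent maximizes an unknown utility using noisy pairwise comparisons. Lazzaro, Buffelli, Shiu and Vakili (2026) proposed Preferential Feedback TS (PF-TS), which draws two independent functions from a Gaussian surrogate posterior and compares their maximizers. They prove a regret bound of $\tilde O(\beta_T(\delta)\sqrt{T\Gamma(T)})$, where $\beta_T(\delta)$ is a confidence width and $\Gamma(T)$ is the maximum information gain. Their proof relies on independence, which lets each action serve as an anchor for the other.

The expected regret of a round depends only on the marginal laws of the two draws. The information gained depends on their joint law: identical draws, for instance, compare an action with itself. There is no such freedom with scalar feedback, where the Fisher information of two evaluations is a sum of one-point terms. We therefore ask: *how should the two draws be coupled?*

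We show that the second draw should be the reflection of the first about the posterior mean. For draws with correlation $\rho$ and scale $v$, Theorem 2 gives

$$\mathbb E R(T)=\Big(\frac{m\,(v+1/v)}{4\sqrt{1-\rho}}+o(1)\Big)\sqrt T,\tag{1}$$

where $m$ is the dimension of the domain if the maximizer is interior. The kernel, the norm of the utility and its curvature do not enter the constant. Its minimum, $m/\sqrt8$, is attained only at $\rho=-1$ and $v=1$. This value is optimal among all anytime algorithms, and hence among all couplings.

### 1.1 Contributions

(i) We show that independence is not needed for the finite-time guarantee of PF-TS (Theorem 1). (ii) We find the limit law of the regret for every correlation and scale (Theorem 2). (iii) We prove a matching lower bound that also covers one-out-of-many queries, a direction raised by Lazzaro et al. (Theorem 3). (iv) We show that the optimal constant is compatible with the best known worst-case rate for Matérn kernels (Corollary 1).

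### 1.2 Related Work

**Bayesian Optimization with Scalar Feedback.** For objectives with a nondegenerate maximum, Scarlett (2018) proved bounds of $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ in one dimension. Iwazaki (2025) proved $\tilde O(\sqrt T)$ for GP-UCB under Matérn priors with $2\nu+d\le\nu^2$. We borrow his observation that concentrated queries have small realized information gain. Taking the regularizer large is an idea of Whitehouse et al. (2023).

**Dueling Bandits and Preference Feedback.** Wu and Liu (2016) and Li et al. (2024) also select pairs from independent posterior samples. For BOHF, Pásztor et al. (2024) obtained $\tilde O(\Gamma(T)\sqrt T)$ regret, which Kayal et al. (2025) improved to $\tilde O(\sqrt{T\Gamma(T)})$. These worst-case bounds are polynomially larger than $\sqrt T$ for Matérn kernels, and they do not identify a leading constant.

**Mirroring and Sharp Constants.** Opposite perturbations are classical in Monte Carlo methods (Hammersley and Morton, 1956) and stochastic approximation (Spall, 1992). Our finite-time proof uses the convex-analytic view of perturbed maximization (Abernethy et al., 2014; Abeille and Lazaric, 2017). Our lower bound uses the van Trees inequality (Gill and Levit, 1995), as Keskin and Zeevi (2014) did for pricing. The trade-off between information and its accumulated inverse is familiar in adaptive control (Colin et al., 2022; Wang et al., 2024). Exact constants in that area are studied by Wang and Janson (2021) and in arXiv:2612.11287.

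## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 BOHF Framework

Let $\mathcal X=[0,1]^d$ and $\mu(u)=1/(1+\exp(-u))$. In round $t$ the agent selects $(x_t,x_t')$ and observes $y_t\sim\mathrm{Bernoulli}(\mu(f(x_t)-f(x_t')))$. With $x^\star$ a maximizer of $f$ and $\Delta(x)=f(x^\star)-f(x)$, the regret is

$$R(T)=\sum_{t=1}^T\frac{\mu(\Delta(x_t))+\mu(\Delta(x_t'))-1}{2}.$$

The lower bound also allows *menus* of any fixed size $K\ge2$. The agent shows $x_{t,1},\dots,x_{t,K}$, and item $i$ wins with probability proportional to $\exp f(x_{t,i})$. The regret of the round is the average of $\mu(\Delta(x_{t,i}))-\frac12$. An algorithm is *anytime* if it does not depend on $T$.

### 2.2 Preliminaries and Assumptions

The utility lies in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k\le1$. We write $\|\cdot\|$ for its norm, $|\cdot|$ for the Euclidean norm, and $\phi(x)=k(\cdot,x)$.

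**Assumption 1.** The space $\mathcal H$ embeds continuously in $C^{2,\alpha}(\mathcal X)$ for some $\alpha\in(0,1]$ and is dense in $C^1(\mathcal X)$. The process $\mathrm{GP}(0,k)$ has $C^2$ sample paths.

This holds in every dimension for the squared exponential kernel and for Matérn kernels with $\nu>2$. It therefore covers the Matérn-5/2 kernel used by Lazzaro et al.

A $C^2$ function is *regular* if it has a unique maximizer $x^\star$ and the following hold there:

- Its Hessian in the free coordinates $\{j:0<x_j^\star<1\}$ is negative definite.
- Its partial derivatives in the other coordinates are nonzero.

We write $m$ for the number of free coordinates.

**Proposition 1.** *Under Assumption 1, the regular utilities form an open dense subset of $\mathcal H$.*

The proof is in Appendix B.

### 2.3 Preference Prediction and Uncertainty

Put $z_s=\phi(x_s)-\phi(x_s')$. Given a regularizer $\lambda_t\ge1$, define

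$$\mathcal L_t(g)=\sum_{s\le t}\big[\log(1+\exp\langle g,z_s\rangle)-y_s\langle g,z_s\rangle\big]+\frac{\lambda_t}2\|g\|^2,$$

$$A_t=\frac14\sum_{s\le t}z_s\otimes z_s,\qquad V_t=\lambda_tI+A_t,\qquad G_t(\lambda)=\log\det(I+A_t/\lambda).$$

Let $\Gamma(t)$ be the maximum of $G_t(1)/2$ over all query sequences. The surrogate posterior has mean $\hat f_t=\arg\min\mathcal L_t$ and covariance $c_t(x,x')=\langle\phi(x),V_t^{-1}\phi(x')\rangle$. On differences, this is the covariance $k_t^\Delta/\lambda_t$ of Lazzaro et al., with their $\kappa$ set to $1/\dot\mu(0)=4$.

We use two standard facts. Let $\eta_s=y_s-\mu(\langle f,z_s\rangle)$ and $S_t=\sum_{s\le t}\eta_sz_s$, so that $\nabla\mathcal L_t(f)=\lambda_tf-S_t$. First, for each fixed $\lambda>0$, with probability at least $1-\delta$,

$$\|S_t\|^2_{(\lambda I+A_t)^{-1}}\le G_t(\lambda)+2\log(1/\delta)\quad\text{for all }t.\tag{2}$$

This is the self-normalized inequality (Abbasi-Yadkori, 2013; Whitehouse et al., 2023), applied to the features $z_s/2$ and the 1-sub-Gaussian noise $2\eta_s$.

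Second, suppose $\|f\|,\|g\|\le B$ and put $\kappa=1/\dot\mu(2B)$. The mean value theorem gives

$$\|g-f\|_{V_t}^2\le\tfrac\kappa4\,\langle\nabla\mathcal L_t(g)-\nabla\mathcal L_t(f),\,g-f\rangle.\tag{3}$$

In particular, the minimizer $g$ of $\mathcal L_t$ over the ball of radius $B$ satisfies

$$\|g-f\|_{V_t}\le\tfrac\kappa4\,\|S_t-\lambda_tf\|_{V_t^{-1}}.\tag{4}$$

## 3 THOMPSON SAMPLING: FROM INDEPENDENT TO MIRRORED DRAWS

Fix $\rho\in[-1,1)$ and $v>0$. After $t$ rounds, draw independent $\xi_t,\xi_t''\sim\mathrm{GP}(0,c_t)$ and set $\xi_t'=\rho\xi_t+\sqrt{1-\rho^2}\,\xi_t''$. With a fixed measurable rule for ties, select

$$X_t\in\arg\max(\hat f_t+v\xi_t),\qquad X_t'\in\arg\max(\hat f_t+v\xi_t').\tag{5}$$

The choice $\rho=0$ is the pairing of PF-TS. The *mirrored* choice $\rho=-1$ needs only one draw.

> **Algorithm 1: Coupled PF-TS.** Let $L_t=\log(t+3)$, and let $n_t$ count the uniform rounds among the first $t$. For $t=0,1,2,\dots$:
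>
> 1. Let $\lambda_t$ be the least positive integer $\lambda$ with $\lambda\ge L_t(G_t(\lambda)+L_t)$.
> 2. Compute $\hat f_t$ and $c_t$, and form $(X_t,X_t')$ by (5).
> 3. If $n_t<L_t\lambda_t$, query two independent uniform points (a *uniform round*). Otherwise query $(X_t,X_t')$ (a *Thompson round*).

PF-TS ensures global exploration by inflating the variance. Algorithm 1 instead uses a growing regularizer and a few uniform rounds, so that $v$ can stay fixed. It needs neither the horizon nor a bound on $\|f\|$.

## 4 ANALYSIS

### 4.1 Independence is not needed

We first keep the inflated scale of PF-TS and mirror the draws.

**Theorem 1.** *Let $\|f\|\le B$ and $\kappa=1/\dot\mu(2B)$. Restrict all actions, including $x^\star$, to a set of $N\ge2$ candidates. Set $\lambda_t=1$ and let $\hat f_t$ minimize $\mathcal L_t$ over the ball of radius $B$. In every round play (5) with $\rho=-1$ and*

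$$v=\beta_t(\delta):=\tfrac\kappa4\Big(B+\sqrt{2\Gamma(t)+2\log(1/\delta)}\Big).$$

*Then $\mathbb ER(T)\le3\beta_T(\delta)\sqrt{T\,\Gamma(T)\log N}+\delta T/2$.*

Taking $\delta=1/T$ and a grid of mesh $1/T$ recovers the order of the PF-TS bound. The proof is in Appendix A.

### 4.2 The exact regret of coupled draws

**Theorem 2.** *Under Assumption 1, let $f\in\mathcal H$ be regular. Then Algorithm 1 satisfies (1), and*

$$\frac{R(T)}{\sqrt T}\ \xrightarrow{\ d\ }\ \frac1{4\sqrt{1-\rho}}\Big(vm+\frac1v\int_0^1\frac{|W_s|^2}{s}\,ds\Big),$$

*where $W$ is a standard Brownian motion in $\mathbb R^m$. Moreover, $\mathbb En_T=O(T^\tau)$ for every $\tau>0$.*

Replacing independent draws by mirrored ones thus divides every quantile of the limiting regret by $\sqrt2$.

**Proof sketch.** Normalize the Hessian at $x^\star$ to $-I$. Each action then equals $x^\star$ plus an estimation error plus the gradient of its perturbation, up to smaller terms. The estimation error is common to both actions and cancels in the comparison. Hence the surrogate covariance $P_t$ of the gradient at $x^\star$ asymptotically follows the deterministic equation $\dot P=-q^2P^3/2$, with $q=v\sqrt{1-\rho}$. This gives $P_t\approx I/(q\sqrt t)$. The estimation error and the perturbation cost $\operatorname{tr}P_t/8$ and $v^2\operatorname{tr}P_t/8$ per round, which sum to (1). Appendix C gives the full proof.

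### 4.3 Optimality of mirrored draws

**Theorem 3.** *Under Assumption 1, fix $K\ge2$ and any anytime algorithm with menus of size $K$. For every regular $f$ outside a meagre subset of $\mathcal H$,*

$$\limsup_{T\to\infty}\frac{\mathbb E_fR(T)}{\sqrt T}\ge\frac m{\sqrt8}.$$

A meagre set is a countable union of nowhere dense sets. Some exceptions are unavoidable, since an algorithm may always play a point that happens to be optimal. The proof is in Appendix D.

**Corollary 1.** *Under Assumption 1, fix $B,\tau>0$ and any anytime pairwise algorithm $\mathcal B$. There is an anytime algorithm with both of the following properties.*

1. *For all $\|f\|\le B$ and all $T$, we have $\mathbb ER(T)\le\mathbb ER_{\mathcal B}(T)+T^{1/2+\tau}+C$, where $C$ does not depend on $f$ or $T$.*
2. *If $f$ is also regular, then $\mathbb ER(T)=(m/\sqrt8+o(1))\sqrt T$.*

**Remark 1.** For a Matérn kernel, let $\mathcal B$ be the algorithm of Kayal et al. (2025), run on grids in doubling epochs, and take $\tau<d/(4\nu+2d)$. The resulting algorithm keeps their worst-case rate $\tilde O(T^{(\nu+d)/(2\nu+d)})$. At every regular utility in the ball, it has $\sqrt T$ regret with the constant of Theorem 3.

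## 5 CONCLUSION

The joint law of the two Thompson draws is a design choice specific to preferential feedback. Mirrored draws at the natural posterior scale attain the optimal leading constant, and larger menus cannot improve it.

The results have three limits. Theorem 2 is asymptotic, and its onset depends on $f$. We do not know whether it survives without the growing regularizer and the uniform rounds. Theorem 3 does not apply when the horizon is known, since exploration can then be moved earlier (Colin et al., 2022).

# Appendix

## A Proof of Theorem 1

**Lemma 1.** *Let $f,e\in\mathbb R^N$, and let $\zeta$ be a centered Gaussian vector with covariance at least $ee^\top$. If $x$ maximizes $f+e+\zeta$, then $\max f-\mathbb Ef(x)\le2\,\mathbb E\zeta(x)$.*

*Proof.* Write $\zeta=Ze+\zeta^\perp$, with $Z$ standard normal and $\zeta^\perp$ an independent centered Gaussian vector. The function

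$$g(s)=\mathbb E\max\big(f+(1+s)e+\zeta^\perp\big)$$

is convex and Lipschitz, and $\max f\le g(-1)$ by Jensen's inequality. The quantity $\mathbb E[e(x)\mid Z]$ is a subgradient of $g$ at $Z$, so it equals $g'(Z)$ almost surely. Since $\mathbb Eg(Z)=\mathbb E[f(x)+e(x)+\zeta(x)]$, we get

$$\max f-\mathbb Ef(x)\le\Lambda(g)+\mathbb E\zeta(x),\qquad\Lambda(g):=g(-1)-\mathbb Eg(Z)+\mathbb Eg'(Z).$$

We claim that $\Lambda(g)\le\mathbb E[Zg'(Z)]$. Both sides are linear in $g$ and vanish on affine functions. It therefore suffices to check the hinges $(a-s)_+$ for $a<-1$ and $(s-a)_+$ for $a\ge-1$. In both cases the right side is the normal density $\varphi(a)$.

In the first case $\Lambda\le0$. In the second, $\Lambda=(1+a)\Pr(Z>a)-\varphi(a)$. This is at most $\varphi(a)$, because for $a>-1$,

$$\frac{\Pr(Z>a)}{\varphi(a)}=\int_0^\infty\exp(-as-s^2/2)\,ds\le\frac{\exp(1/2)}{1+a}.$$

Finally, let $x^0$ maximize $f+(1+Z)e$. Then $\zeta^\perp(x)\ge\zeta^\perp(x^0)$, and the latter has mean zero. Hence $\mathbb E[Zg'(Z)]=\mathbb E[Ze(x)]\le\mathbb E\zeta(x)$. ∎

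Write $\mathbb E_t$ for expectation given the first $t$ rounds. By (2) and (4), with probability at least $1-\delta$ we have $\|\hat f_t-f\|_{V_t}\le\beta_t$ for all $t$. Whenever this holds at time $t$, Cauchy–Schwarz shows that Lemma 1 applies with $e=\hat f_t-f$ and $\zeta=\pm\beta_t\xi_t$. As $\mu$ is $\frac14$-Lipschitz, the conditional regret of round $t+1$ is at most

$$\tfrac14\beta_t\,\mathbb E_t[\xi_t(X_t)-\xi_t(X_t')]\le\tfrac14\beta_t\,\mathbb E_t\big[\omega_t\,\|z_{t+1}\|_{V_t^{-1}}\big].$$

Here $\omega_t$ is the largest standardized difference of $\xi_t$. It is a maximum of at most $N^2/2$ absolute standard normals, so $\mathbb E\exp(Z^2/4)=\sqrt2$ gives $\mathbb E\omega_t^2\le8\log N$.

Since $u\le2\log(1+u)$ on $[0,1]$, we also have $\sum_{t<T}\|z_{t+1}\|^2_{V_t^{-1}}\le8G_T(1)\le16\Gamma(T)$. Cauchy–Schwarz now bounds the sum over rounds by $\beta_T\sqrt{8T\Gamma(T)\log N}$. The failure event adds at most $\delta T/2$. ∎

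## B Proof of Proposition 1

For a regular $f$ we use *normalized coordinates*. After an affine change of variables, $\mathcal X=F\times[0,1]^{d-m}$, the point $x^\star=0$ is interior to $F\subset\mathbb R^m$, and $\nabla_F^2f(0)=-I$. We identify $F$ with $F\times\{0\}$. The kernel is transported along, so the algorithm is unaffected.

**Lemma 2.** *For each $\epsilon\in(0,\frac12)$ there is $\gamma\in(0,\epsilon)$ with the following property. If $\|g\|_{C^2},\|g'\|_{C^2}\le\gamma$, then $f+g$ is regular, its maximizer $x_g$ is interior to $F$, and:*

*(a) $|x_g-x_{g'}-\nabla_F(g-g')(x_{g'})|\le\epsilon\,|\nabla_F(g-g')(x_{g'})|$.*

*(b) $(f+g)(x_g)-(f+g)(x)\ge\frac{1-\epsilon}2|x-x_g|^2$ whenever the left side is at most $\gamma$.*

*Proof.* Choose a ball $U\subset F$ around $0$ and $a>0$ such that two bounds hold on $U\times[0,a]^{d-m}$: $\|\nabla_F^2f+I\|\le\epsilon/4$, and the last $d-m$ partial derivatives of $f$ are at most $-2a$.

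For small $\gamma$, the same bounds hold for $f+g$ with $\epsilon/2$ and $-a$. Also, every $\gamma$-optimal point of $f+g$ lies in $\operatorname{int}U\times[0,a]^{d-m}$. On this set, $(f+g)(u,y)\le(f+g)(u,0)-|y|^2$. Strong concavity on $U$ now gives regularity and (b).

Subtracting the two first-order conditions gives $\bar H(x_g-x_{g'})=\nabla_F(g-g')(x_{g'})$. Here $-\bar H$ is an average of Hessians of $f+g$, so $\|\bar H-I\|\le\epsilon/2$. This proves (a). ∎

Lemma 2 shows that the regular set is open. For density, take any $f\in\mathcal H$. Choose $h\in\mathcal H^d$ whose Jacobian is everywhere within $\frac12$ of $I$, so that $h$ is injective, and put $f_\theta=f+\theta\cdot h$.

The convex function $\theta\mapsto\max f_\theta$ has $h(x)$ as a subgradient for each maximizer $x$. The maximizer is therefore unique for almost every $\theta$.

Fix a relatively open face of the cube. For $x$ in the face and $n$ normal to it, define $\Psi(x,n)=\nabla h(x)^{-\top}(n-\nabla f(x))$. Then $\theta=\Psi(x,n)$ exactly when $\nabla f_\theta(x)=n$. Differentiating gives

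$$\nabla h^\top d\Psi=dn-\nabla^2f_\theta\,dx,$$

so $d\Psi$ is singular exactly when the Hessian of $f_\theta$ along the face is singular. The map $\Psi$ is $C^1$ between $d$-dimensional manifolds. Its critical values are null by Sard's theorem, and the images of the hyperplanes $\{n_j=0\}$ are null too. Hence $f_\theta$ is regular for almost every $\theta$. ∎

## C Proof of Theorem 2

**Structure of the Proof.** Sections C.1 and C.2 establish consistency. Sections C.3 and C.4 determine how fast information accumulates. Sections C.5 and C.6 linearize the estimator, and Section C.7 sums the regret.

We use normalized coordinates and put $e_t=\hat f_t-f$ and $q=v\sqrt{1-\rho}$. Constants $c,C>0$ may depend on $k,f,\rho,v$. Every $o(1)$ is bounded by a deterministic null sequence, and $t$ is large.

A statement about time $t$ holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $t$. For fixed $\tau>0$, it then holds w.o.p. simultaneously at all times in $[t^\tau,t]$.

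### C.1 Deterministic bounds

For a finite-dimensional subspace $E\subset\mathcal H$ and $\lambda\ge1$, Fischer's determinant inequality gives

$$G_t(\lambda)\le L_t\dim E+\frac1{4\lambda}\sum_{s\le t}\operatorname{dist}(z_s,E)^2.\tag{6}$$

We used $\|A_t\|\le t$ for the block on $E$, and $\log\det(I+M)\le\operatorname{tr}M$ for the block on $E^\perp$.

**Lemma 3.** *The sequence $\lambda_t$ is nondecreasing and $\lambda_t\ge L_t^2$. For some $b<\frac12$,*

$$cL_t\lambda_t\le n_t\le L_t\lambda_t+1\le Ct^b.$$

*Proof.* The first sentence and the middle inequality follow from the definition of the algorithm.

For the last inequality, apply (6) with $E$ spanned by the features of a grid of $N^d$ points, where $N=\lceil t^{1/(2d+2)}\rceil$. Since $\phi$ is Lipschitz, $G_t(\lambda)\le N^dL_t+Ct/(\lambda N^2)$. Hence $\lambda_t\le Ct^{d/(2d+2)}L_t^2$, and any $b\in(\frac d{2d+2},\frac12)$ works.

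For the first inequality, let $s\le t$ be the last index with $n_s\ge L_s\lambda_s$. Then $t-s\le n_t+1=o(t)$, so $L_t\le2L_s$. Put $\lambda=\lceil4\lambda_s+(t-s)/L_t\rceil\ge L_t^2$. One round increases $G(\lambda)$ by at most $1/\lambda$, so

$$L_t(G_t(\lambda)+L_t)\le4L_s(G_s(\lambda_s)+L_s)+(t-s)/L_t\le\lambda.$$

Thus $\lambda_t\le\lambda$, and $L_t\lambda_t\le8n_s+(t-s)+L_t\le Cn_t$. ∎

### C.2 Consistency

Let $Q=\frac14\mathbb E[z\otimes z]$ for a uniform pair. Its null space consists of the constant functions in $\mathcal H$. Subtracting a constant from $f$ changes neither feedback nor regret, so we assume $f\perp\ker Q$.

**Lemma 4.** *The following event $\mathcal G_t$ holds w.o.p.:*

$$\|S_t\|^2_{V_t^{-1}}\le3\lambda_tL_t^{-1/2},\qquad V_t\succeq\tfrac12\lambda_t(I+L_t^{1/2}Q),\qquad\|e_t\|_{V_t}=o(\sqrt{\lambda_t}).$$

*Proof.* Apply (2) with $\log(1/\delta)=L_t^{3/2}$ to every integer $\lambda\le Ct^b$. The first bound follows from $G_t(\lambda_t)\le\lambda_t/L_t$ and $\lambda_t\ge L_t^2$.

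Generate the uniform pairs in advance, and let $Q_n$ be the empirical version of $Q$ from the first $n$ of them. Apply McDiarmid's inequality to the Hilbert–Schmidt norm of $Q_n-Q$. It gives $\|Q_n-Q\|\le L_t^{-1/2}$ for all $n\in[cL_t^3,t]$, except with probability $t\exp(-c'L_t^2)$. By Lemma 3, $n_t$ lies in this range and $A_t/\lambda_t\succeq\frac12L_t^{1/2}Q_{n_t}$. This gives the second bound.

The second bound and the spectral theorem yield

$$\|\lambda_tf\|^2_{V_t^{-1}}\le2\lambda_t\langle f,(I+L_t^{1/2}Q)^{-1}f\rangle=o(\lambda_t).$$

By (4), the minimizer $g$ of $\mathcal L_t$ over the ball of radius $\|f\|+1$ satisfies $\|g-f\|_{V_t}=o(\sqrt{\lambda_t})$. Thus $\|g-f\|=o(1)$, so $g$ is interior to the ball and equals $\hat f_t$. ∎

### C.3 The estimation error cancels in the pair

Put $Dg=\nabla_Fg(0)$. By Assumption 1, $D:\mathcal H\to\mathbb R^m$ is bounded and onto. Let

$$P_t=DV_t^{-1}D^*,\qquad p_t=\operatorname{tr}P_t.$$

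The matrix $P_t$ is the conditional covariance of $D\xi_t$. We assume $m\ge1$ until the end of the proof. Then $p_t$ is nonincreasing, $c/t\le p_t\le C/\lambda_t$, and

$$|Dg|\le\sqrt{p_t}\,\|g\|_{V_t}\quad\text{for }g\in\mathcal H.\tag{7}$$

Define

$$Z_t=1+\sqrt{\lambda_t}\,\big(\|\xi_t\|_{C^2}+\|\xi_t'\|_{C^2}\big)+\big(|D\xi_t|+|D\xi_t'|\big)/\sqrt{p_t}.$$

The operator $\lambda_t^{-1}I-V_t^{-1}$ is positive semidefinite and has finite rank. A draw from $\mathrm{GP}(0,k/\lambda_t)$ is therefore distributed as $\xi_t$ plus an independent centered term. Jensen's inequality and Fernique's theorem give $\mathbb E_t\exp(cZ_t^2)\le C$. Hence the event

$$\mathcal E_t=\mathcal G_t\cap\{Z_t\le L_t^{3/4}\}$$

holds w.o.p. Put $w_t=X_t-X_t'$, $r_t=|X_t|+|X_t'|$ and $\tilde z_t=\phi(X_t)-\phi(X_t')$.

**Lemma 5.** *On $\mathcal E_t$, both $X_t$ and $X_t'$ lie in $F$, and:*

*(a) $X_t=De_t+vD\xi_t+o(|De_t|+\sqrt{p_t}Z_t)$, and likewise for $X_t'$.*

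*(b) $r_t\le C(|De_t|+\sqrt{p_t}Z_t)=o(\sqrt{\lambda_tp_t})=o(1)$.*

*(c) $w_t=vD(\xi_t-\xi_t')+o(\sqrt{p_t}Z_t)$.*

*(d) $\|\tilde z_t-D^*w_t\|\le C|w_t|r_t$.*

*Proof.* Both $e_t+v\xi_t$ and $e_t+v\xi_t'$ are $o(1)$ in $C^2$, so Lemma 2 applies with $\epsilon=o(1)$. Taking $g'=0$ there gives (a). Part (b) follows from (a), (7) and $Z_t\le L_t^{-1/4}\sqrt{\lambda_t}$.

For (c), apply Lemma 2(a) to the two perturbations. Their difference does not contain $e_t$, and

$$|\nabla_F(\xi_t-\xi_t')(X_t')-D(\xi_t-\xi_t')|\le CZ_tr_t/\sqrt{\lambda_t}=o(\sqrt{p_t}Z_t).$$

For (d), Taylor's theorem gives $|g(X_t)-g(X_t')-Dg\cdot w_t|\le C\|g\||w_t|r_t$ for all $g\in\mathcal H$. ∎

The leading term in (c) has conditional covariance $2q^2P_t$. This is how the coupling enters the constant.

### C.4 Growth of information

Fix $\ell=(\ell_1,\dots,\ell_m)\in\mathcal H^m$ such that $D\ell_j$ is the $j$th unit vector. Put $u_s=\ell(x_s)-\ell(x_s')$ and $H_t=\frac14\sum_{s\le t}u_su_s^\top$.

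**Lemma 6.** *W.o.p., $q\sqrt t\,P_t=I+o(1)$ and $H_t=q\sqrt t\,(I+o(1))$.*

*Proof.* We first bound $p_t$ from above. Let

$$Y_t=\mathbf 1_{\mathcal E_t}\,\frac{|DV_t^{-1}\tilde z_t|^2}{p_t^3\,\big(4+\|\tilde z_t\|^2_{V_t^{-1}}\big)}.$$

If round $t+1$ is a Thompson round, then $V_{t+1}\succeq V_t+\frac14\tilde z_t\otimes\tilde z_t$. The Sherman–Morrison formula gives $p_{t+1}\le p_t-p_t^3Y_t$. By convexity of $p\mapsto p^{-2}$, it follows that $p_{t+1}^{-2}\ge p_t^{-2}+2Y_t$.

On $\mathcal E_t$, (7) and Lemma 5 give

$$DV_t^{-1}\tilde z_t=P_tw_t+O\big(\sqrt{p_t/\lambda_t}\,|w_t|r_t\big)=vP_tD(\xi_t-\xi_t')+o(p_t^{3/2}Z_t).$$

Also $\|\tilde z_t\|^2_{V_t^{-1}}\le4/\lambda_t=o(1)$. Thus $0\le Y_t\le CL_t^{3/2}$, and on $\mathcal G_t$,

$$\mathbb E_tY_t=\frac{q^2\operatorname{tr}P_t^3}{2p_t^3}+o(1)\ge\frac{q^2}{2m^2}-o(1).$$

Sum over times in $[t^{1/4},t)$ and apply Azuma's inequality. The uniform rounds remove at most $Cn_tL_t^{3/2}=o(t)$ from the sum. Hence w.o.p.

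$$p_t\le(1+o(1))\,\frac m{q\sqrt t}.\tag{8}$$

We next bound $\operatorname{tr}P_t^{-1}$. On $\mathcal G_s$, if round $s+1$ is a Thompson round, Lemma 5 gives $\mathbb E_s[u_{s+1}u_{s+1}^\top]=2q^2P_s+o(p_s)$. The event $Z_s>L_s^{3/4}$ is negligible here, because $u_{s+1}$ is bounded and $p_s\ge c/s$.

By (8) and Lemma 3, the entries of $H_t$ have total conditional variance $O(\sqrt t)$ w.o.p. Freedman's inequality therefore gives, w.o.p.,

$$H_t=\frac{q^2}2\sum_{t^{1/4}\le s<t}P_s+o(\sqrt t).\tag{9}$$

For $a\in\mathbb R^m$ we have $D(a\cdot\ell)=a$, so Cauchy–Schwarz gives $a^\top P_t^{-1}a\le\|a\cdot\ell\|_{V_t}^2$. Thus $P_t^{-1}\preceq H_t+C\lambda_tI$. By (8) and (9),

$$\operatorname{tr}P_t^{-1}\le(1+o(1))\,qm\sqrt t.$$

The eigenvalues $\pi_j$ of $q\sqrt t\,P_t$ therefore satisfy $\sum_j(\pi_j+\pi_j^{-1}-2)\le o(1)$. Each summand is nonnegative, so every $\pi_j=1+o(1)$. Substituting into (9) gives the claim for $H_t$. ∎

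### C.5 The regularizer stays small

**Lemma 7.** *For every $\tau>0$, w.o.p. $\lambda_t+n_t\le t^\tau$.*

*Proof.* Let $E$ be spanned by the representers of the first and second derivatives at $0$. By Taylor's theorem and Assumption 1, $\operatorname{dist}(\tilde z_s,E)\le Cr_s^{2+\alpha}$.

By Lemmas 5 and 6, w.o.p. $r_s^2\le C\lambda_ss^{-1/2}$ for all $s\in[t^\tau,t]$. Using $\lambda_s\le\min(\lambda_t,Cs^b)$,

$$\sum_{t^\tau\le s<t}r_s^{4+2\alpha}\le C\lambda_t^2\sum_{s\ge t^\tau}s^{-1-\alpha(1/2-b)}\le C\lambda_t^2t^{-c},$$

where $c$ depends on $\tau$. The early and uniform rounds add at most $C(t^\tau+L_t\lambda_t)$ to the sum in (6). By minimality of $\lambda_t$,

$$\lambda_t-1<L_t\big(G_t(\lambda_t-1)+L_t\big)\le CL_t^2+CL_tt^\tau/\lambda_t+CL_t\lambda_tt^{-c}.$$

The last term is $o(\lambda_t)$, so $\lambda_t\le CL_t^2+C\sqrt{L_tt^\tau}$. The bound $n_t\le L_t\lambda_t+1$ completes the proof. ∎

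### C.6 Linearizing the estimator

Let $M_t=\sum_{s\le t}\eta_su_s$. This is a martingale with bounded increments, in the filtration that reveals each pair before its label. Lemmas 3, 5(b) and 6 show that, w.o.p.,

$$\langle M\rangle_t=\sum_{s\le t}\dot\mu(\langle f,z_s\rangle)\,u_su_s^\top=q\sqrt t\,(I+o(1)).\tag{10}$$

In particular, $\mathbb E|M_t|^2=(1+o(1))\,qm\sqrt t$.

**Lemma 8.** $\ \|q\sqrt t\,De_t-M_t\|_{L^2}=o(t^{1/4})$.

*Proof.* Testing $\nabla\mathcal L_t(\hat f_t)=0$ against $\ell$ gives

$$\sum_{s\le t}\big[\mu(\langle\hat f_t,z_s\rangle)-\mu(\langle f,z_s\rangle)\big]u_s=M_t-\lambda_t\langle\hat f_t,\ell\rangle.$$

By Lemmas 4 and 7, w.o.p. the last term, the uniform rounds and the first $t^{1/8}$ rounds contribute $O(t^{1/8})$.

In each remaining round $s+1$, Lemma 5(b) shows that the bracket equals $(\frac14+o(1))\langle e_t,z_{s+1}\rangle$. The function $e_t-De_t\cdot\ell$ has norm $o(1)$ and lies in $\ker D$. Lemma 5(d) therefore gives

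$$\langle e_t,z_{s+1}\rangle=De_t\cdot u_{s+1}+o(|w_s|r_s).$$

We also have $|u_{s+1}|\le C|w_s|$. By Lemmas 5 and 6, $|w_s|^2r_s\le Cs^{-1/2}Z_s^3(|De_s|+s^{-1/4})$. Hence w.o.p.

$$q\sqrt t\,(I+o(1))De_t=M_t+O(t^{1/8})+o\Big(\sum_{1\le s<t}s^{-1/2}Z_s^3\big(|De_s|+s^{-1/4}\big)\Big).\tag{11}$$

The exceptional event is negligible in $L^2$, since $\mathcal L_t(\hat f_t)\le\mathcal L_t(0)$ implies $\|\hat f_t\|^2\le2t$.

Put $a_t=t^{1/4}\|De_t\|_{L^2}$. Since $\mathbb E_sZ_s^6\le C$, the $s$th summand in (11) has $L^2$ norm at most $Cs^{-3/4}(1+a_s)$. Minkowski's inequality gives

$$a_t\le C+o(1)\max_{s<t}(1+a_s).$$

Thus $a_t$ is bounded. Substituting this into (11) proves the lemma. ∎

### C.7 Putting everything together

The regret $R(T)$ differs by at most $n_T=o(\sqrt T)$ from the total regret of the pairs $(X_t,X_t')$, $t<T$. On $\mathcal E_t$, such a pair has regret $(1+o(1))(|X_t|^2+|X_t'|^2)/16$. By Lemmas 5, 6 and 8, its regret is within $o(t^{-1/2})$ in $L^1$ of

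$$\tfrac1{16}\big(|De_t+vD\xi_t|^2+|De_t+vD\xi_t'|^2\big).$$

This quantity has conditional mean $\frac18(|De_t|^2+v^2p_t)$. Its deviation from that mean is a martingale difference with second moment at most $C\,\mathbb E[p_t|De_t|^2+p_t^2]=O(1/t)$. Summing, and using Lemmas 6 and 8 again, gives

$$R(T)=\frac{v^2m}{4q}\sqrt T+\frac1{8q^2}\sum_{t=1}^T\frac{|M_t|^2}t+o_{L^1}(\sqrt T).\tag{12}$$

Taking expectations proves (1).

By (10) and the martingale functional central limit theorem, $s\mapsto M_{\lfloor Ts^2\rfloor}/(q\sqrt T)^{1/2}$ converges in law to $W$. The terms of (12) with $t\le\epsilon T$ have total mean $O(\sqrt{\epsilon T})$. Apply the continuous mapping theorem to the other terms and let $\epsilon\to0$. This gives

$$\frac1{\sqrt T}\sum_{t\le T}\frac{|M_t|^2}t\ \xrightarrow{\ d\ }\ 2q\int_0^1\frac{|W_s|^2}s\,ds,$$

which yields the stated limit law. The bound on $\mathbb En_T$ follows from Lemma 7.

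If $m=0$, omit the last term of $Z_t$. Lemma 2 then gives $X_t=X_t'=x^\star$ on $\mathcal E_t$. Lemma 7 holds with $r_s=0$, and $\mathbb ER(T)=o(\sqrt T)$. ∎

## D Proof of Theorem 3

For rational $c>0$ and an integer $N$, let

$$\mathcal A_{c,N}=\{f\in\mathcal H:\ \mathbb E_fR(T)\le c\sqrt T\text{ for all }T\ge N\}.$$

This set is closed, since $f\mapsto\mathbb E_fR(T)$ is continuous. We show that a regular $f$ in its interior satisfies $c\ge m/\sqrt8$. Every exception to the theorem then lies on the boundary of one of countably many closed sets, and these boundaries are nowhere dense.

Fix such an $f$ with $m\ge1$, and use normalized coordinates. Fix a small $\epsilon>0$ and take $\gamma$ from Lemma 2. In this appendix, $C$ is an absolute constant.

**A local family.** For small $r>0$, approximate the map $x\mapsto(r\tanh(x_j/r))_{j\le m}$ in $C^1$ by $g\in\mathcal H^m$. We can arrange that $g$ is $(1+\epsilon)$-Lipschitz and that

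$$5\sup|g|^2\le\frac{\mu(\gamma)-1/2}K,\qquad\sum_j|\nabla_Fg_j(0)|^2>a:=(1-\epsilon)m.$$

Let $f_\theta=f+\theta\cdot g$, with maximizer $x_\theta$, and put $\psi(\theta)=g(x_\theta)$. By the implicit function theorem, $\psi$ is $C^1$ near $0$, with $\operatorname{div}\psi(0)=\sum_j|\nabla_Fg_j(0)|^2$.

Draw $\theta$ from a smooth density $\pi$ with finite $J_0=\int|\nabla\pi|^2/\pi$. Choose its compact support so small that $f_\theta\in\mathcal A_{c,N}$, $\|\theta\cdot g\|_{C^2}\le\gamma$ and $\operatorname{div}\psi\ge a$ throughout.

**Regret pays for information and estimation.** Consider a menu with gaps $\Delta_i$, winning probabilities $p_i$ and regret $\mathrm{reg}$ under $f_\theta$. Write $g_i=g(x_i)$ and $\bar g=\frac1K\sum_ig_i$. The trace of its Fisher information is $\iota=\sum_ip_i|g_i-\sum_jp_jg_j|^2$. We claim that

$$\iota+|\bar g-\psi(\theta)|^2\le8(1+C\epsilon)\,\mathrm{reg}.\tag{13}$$

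If some $\Delta_i>\gamma$, the left side is at most $5\sup|g|^2\le\mathrm{reg}$.

Otherwise $p_i\le\exp(\epsilon)/K$ for all $i$. Since $\iota\le\sum_ip_i|g_i-\bar g|^2$, the left side is at most

$$\frac{\exp(\epsilon)}K\sum_i|g_i-\psi(\theta)|^2\le\frac{2(1+C\epsilon)}K\sum_i\Delta_i,$$

by Lemma 2(b). Finally, $\Delta_i\le4(1+\epsilon)(\mu(\Delta_i)-\frac12)$ because $\Delta_i\le\epsilon$. This proves (13).

**The van Trees step.** Let $J_t=J_0+\sum_{s\le t}\mathbb E\iota_s$. Let $\chi_t$ be the gradient in $\theta$ of the log joint density of $\theta$ and the first $t$ outcomes, given the algorithm's randomness. Its increments are orthogonal, so $\mathbb E|\chi_t|^2=J_t$.

The menu of round $t+1$ depends only on these outcomes and that randomness. Integration by parts in $\theta$ gives

$$\mathbb E[(\bar g_{t+1}-\psi)\cdot\chi_t]=\mathbb E\operatorname{div}\psi\ge a.$$

By Cauchy–Schwarz, $\mathbb E|\bar g_{t+1}-\psi|^2\ge a^2/J_t$.

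**Comparing horizons.** Put $E_T=\sum_{t<T}a^2/J_t$. Summing (13) shows that, for all large $T$,

$$J_T+E_T\le c'\sqrt T,\qquad c'=8(1+C\epsilon)c+\epsilon.$$

Hence $J_TE_T\le c'^2T/4$, and

$$E_{T+1}=E_T\Big(1+\frac{a^2}{J_TE_T}\Big)\ge E_T\Big(1+\frac{4a^2}{c'^2T}\Big).$$

So $E_T$ grows at least as a constant times $T^{4a^2/c'^2}$. Since $E_T\le c'\sqrt T$, we must have $c'\ge\sqrt8\,a$. Letting $\epsilon\to0$ gives $c\ge m/\sqrt8$. ∎

## E Proof of Corollary 1

Run $\mathcal B$ and Algorithm 1, with $\rho=-1$ and $v=1$, on separate data. Let $t$ be the clock of Algorithm 1, and define

$$\Theta_t=\big\{g:\ \|g\|\le B,\ \ \|\nabla\mathcal L_t(g)\|_{V_t^{-1}}\le(B+2)\sqrt{\lambda_t}\big\}.$$

Let $U_t\in[0,\frac12]$ be the supremum, over utilities in $\Theta_t$, of the regret of its next pair. Set $U_t=0$ if $\Theta_t$ is empty.

In overall round $n$, play this pair if $\sum_{s\le t}U_s\le n^{1/2+\tau}$. Otherwise keep it waiting and give the round to $\mathcal B$. On its own clock, each algorithm has the same law as when run alone.

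**Worst case.** The first bound of Lemma 4 implies $f\in\Theta_t$. Its proof does not use regularity, and its failure probabilities are summable uniformly in $f$. Algorithm 1 therefore contributes expected regret at most $T^{1/2+\tau}+C$. The rounds given to $\mathcal B$ contribute at most $\mathbb ER_{\mathcal B}(T)$.

**Regular utilities.** Work on $\mathcal E_t$, and let $h=g-f$ for $g\in\Theta_t$. By (3), $\|h\|_{V_t}\le C\sqrt{\lambda_t}$. Lemma 4 then gives $\langle h,Qh\rangle=o(1)$, so the variance of $h$ under the uniform law tends to zero.

These functions $h$ are bounded in $C^{2,\alpha}$. By the Arzelà–Ascoli theorem, $h$ minus its mean is $o(1)$ in $C^2$, uniformly over $\Theta_t$. Lemma 2 and (7) place the maximizer of $g$ in the interior of $F$, within $C\sqrt{\lambda_tp_t}$ of $0$. By Lemma 5, the points $X_t$ and $X_t'$ lie in $F$ within the same distance. Thus $U_t\le C\lambda_tp_t$ in Thompson rounds.

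Lemmas 6 and 7 now give $\sum_{s\le t}U_s\le t^{1/2+\tau}$ w.o.p. The last time $t^*$ at which this fails therefore has finite moments of all orders. Algorithm $\mathcal B$ is never called after round $(t^*+1)^2$. The expected regret is consequently within $O(1)$ of that of Algorithm 1, and Theorem 2 completes the proof. ∎
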